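\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Win}{\textnormal{\textsc{Win}}}

\title{A short proof of the quantum--classical gap\\ for solving Subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding the winner of a Subtraction game with $n$ stones, when the legal moves are given by a binary matrix.

By a result of Khadiev and Kravchenko, its bounded-error classical query complexity is $\Theta(n^2)$, whereas $O(n^{3/2}\log n)$ quantum queries suffice. Most of their argument is an analysis of random games, which serves the classical lower bound.

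We replace that analysis by one observation. If the players may take only one stone at a time, then adding any single move between two even positions changes the winner. For the quantum bound we keep their algorithm and give its short analysis in full.
\end{abstract}

\section{Introduction}

Subtraction games are relatives of Nim that are played on a single heap. In the general form considered here, the number of stones that a player may take can depend arbitrarily on the number that remain. Khadiev and Kravchenko \cite[Theorems 2 and 3]{kk18} gave a quadratic classical lower bound for solving these games and a polynomially faster quantum algorithm; see also \cite{kks19}.

The lower bound in \cite{kk18} starts from a random game that is losing, balanced and has unique winning moves. It estimates the probability that flipping a random entry of the matrix changes the winner, under an assumption about the distribution that is left unproved. The shortest earlier argument we know of is written for three players \cite[Lemma 1]{kksk20}. It also uses a random balanced game, and distinguishes four cases.

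We keep from these papers the idea of flipping one entry. Our contribution is the choice of the game: in the game ``take exactly one stone'', about a quarter of all entries change the winner when flipped. No distribution on games and no case analysis is needed. This is where the simplification lies. The quantum half was already short, and Section~\ref{sec:quantum} follows \cite{kk18}, except that it derives the required search routine from the basic formula for Grover's iteration.

Two other results are close to ours. Huang, Ye, Zheng and Li \cite{hyzl20} treat games with at most one move per position. Their quadratic classical bound is for solving all positions, since the winner of such a game can be found with $n$ queries \cite[Section 4]{kksk20}. Senge \cite[Section 10.33.19]{s26} reports that the quantum query complexity for general games is $\Theta(n^{3/2})$, with a lower bound that embeds a parity of ORs into a game and applies the adversary method. We use neither result.

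\section{Definitions}

\subsection{Subtraction games}

A game $\Gamma$ has positions $0,1,\ldots,n$, the possible sizes of the heap. It is specified by the $n(n+1)/2$ bits $\Gamma_{j,i}$ with $0\le i<j\le n$, where $\Gamma_{j,i}=1$ means that the move $j\to i$ is legal. Two players move in turn, starting from position $n$, and the first one left without a move loses.

We write $E$ for the set of legal moves. These are the edges of a directed acyclic graph, and every such graph arises in this way once its vertices are suitably numbered. Throughout, $n\ge2$.

\subsection{Winning function}

Put $\Win(\Gamma,j)=1$ if the player to move in position $j$ can force a win, and $\Win(\Gamma,j)=0$ otherwise. We call $j$ \emph{winning} or \emph{losing} accordingly. A position is winning exactly when it has a move to a losing one:
\begin{equation}\label{eq:win}
\Win(\Gamma,j)=\bigvee_{i<j}\big(\Gamma_{j,i}\land\neg\Win(\Gamma,i)\big).
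\end{equation}
To \emph{solve} the game is to compute $\Win(\Gamma)=\Win(\Gamma,n)$.

\subsection{Queries}

With \emph{matrix access}, a query returns one bit $\Gamma_{j,i}$. This is our model unless we say otherwise. With \emph{list access}, the number of moves from each position is known, and a query returns one entry of a list of the moves from a chosen position. A quantum algorithm may make its queries in superposition.

\section{Classical query complexity}

Let $T$ be the game whose only legal moves are $k\to k-1$ for $1\le k\le n$. Its even positions are losing and its odd positions are winning.

\begin{lemma}\label{lem:flip}
Let $i$ and $j$ be even, $0\le i<j\le n$, and let $T'$ be obtained from $T$ by adding the move $j\to i$. Then $\Win(T')\ne\Win(T)$.
\end{lemma}
\begin{proof}
Positions below $j$ keep their values, so $i$ is still losing, and $j$ turns from losing to winning. In both games the only move from a position $k>j$ leads to $k-1$, so the value of $k$ is the negation of the value of $k-1$. Hence the values of $j+1,\ldots,n$ all change as well.
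\end{proof}

The rest is the standard passage from sensitivity to queries \cite{n91}.

\begin{theorem}\label{th:classical}
Suppose that a deterministic or randomized algorithm with matrix access computes $\Win$ with error probability at most $\epsilon<1/2$ on every game. Then its expected number of queries on $T$ is at least
\[
(1-2\epsilon)\,\frac{n^2-1}{8}.
\]
For each fixed $\epsilon\in[0,1/2)$, the classical query complexity of $\Win$ is thus $\Theta(n^2)$.
\end{theorem}
\begin{proof}
Take $i$, $j$ and $T'$ as in Lemma~\ref{lem:flip}, and run the algorithm on $T$ and on $T'$ with the same random bits. With probability at least $1-2\epsilon$ both answers are correct, and therefore different. But the two runs coincide until the entry $(j,i)$ is queried. So the run on $T$ queries this entry with probability at least $1-2\epsilon$. Summing over the
\[
\binom{\lfloor n/2\rfloor+1}{2}\ge\frac{n^2-1}{8}
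\]
pairs of even positions gives the lower bound. For the upper bound, read the whole matrix and apply \eqref{eq:win}.
\end{proof}

\begin{remark}
The discussion in \cite{kk18} adds that roughly $2^{n^2/4}$ games are hard. Theorem~\ref{th:classical} does not need this, but an explicit family of that size is easy to give. Let $n$ be even. Add to $T$ all moves from $n$ to odd positions, and any set of moves $k\to l$ with $l$ odd and $l+2\le k<n$. There are $1+3+\cdots+(n-3)=(n/2-1)^2$ optional moves, so we get $2^{(n/2-1)^2}$ games.

In each of them, even positions have moves only to odd ones, and every odd position has exactly one move to an even one. By induction, the losing positions are exactly the even ones. Now add a move $j\to i$ between even positions. Then $j$ becomes winning. If $j<n$, every move from $j+1$ leads to $j$ or to an odd position below $j$, so $j+1$ becomes losing and $n$ becomes winning. (This chain of three changes is the one sought at random in \cite{kk18}.) The proof of Theorem~\ref{th:classical} therefore gives the same bound on every game of the family. We make no claim about uniformly random games.
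\end{remark}

\section{Quantum Algorithm}\label{sec:quantum}

Following \cite{kk18}, and the approach to dynamic programming on acyclic graphs in \cite{ks18}, we evaluate \eqref{eq:win} for $j=1,\ldots,n$ by Grover's search \cite{g96} and store the results as bits $w_j$. The only fact we quote is the following \cite[Section 3]{bbht98}.

\begin{quote}
Suppose that a fraction $\sin^2\theta$ of the items of a nonempty list are marked, where $0\le\theta\le\pi/2$, and let $q$ be a positive odd integer. Apply $(q-1)/2$ Grover iterations to the uniform superposition over the list, and measure. The outcome is marked with probability $\sin^2(q\theta)$.
\end{quote}

Since $\theta$ is unknown, we try $q=1,3,9,\ldots$ in turn. Geometrically growing trials appear in \cite{bbht98}, and tripling the angle is also a known device; see, for example, \cite{hmw03}.

Let $A_j$ be the list of candidates for a move from $j$, and let $d_j=|A_j|$. With matrix access, $A_j$ consists of all $i<j$. With list access, it consists of those $i$ with $\Gamma_{j,i}=1$. Call $i\in A_j$ \emph{marked} if $\Gamma_{j,i}=1$ and $w_i=0$. In either model this condition is tested with $O(1)$ queries.

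As in \cite{kk18}, \emph{time} means the cost of the searches. We charge one step for each Grover iteration, including its lookups in $w$, and one step for preparing, measuring and testing a candidate. Each step makes $O(1)$ queries. Charging also for initializing $w$ and for skipping empty lists would add $O(n)$ steps and no queries.

\begin{algorithm}[ht]
\caption{Computing $\Win(\Gamma)$}\label{alg}
\begin{algorithmic}
\State $w_0,\ldots,w_n\gets0$
\For{$j=1,\ldots,n$ with $d_j>0$}
  \For{round $=1,\ldots,\lceil2\log_2n\rceil$}
    \For{$q=1,3,9,\ldots$ with $q<3\sqrt{d_j}$}
      \State $i\gets$ the measured outcome of $(q-1)/2$ Grover iterations on $A_j$
      \State \textbf{if} $i$ is marked \textbf{then} $w_j\gets1$
    \EndFor
  \EndFor
\EndFor
\State \Return $w_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:quantum}
For every game $\Gamma$, Algorithm~\ref{alg} returns $\Win(\Gamma)$ with error probability at most $1/n$. Its worst-case time, counted as above, is $O(n^{3/2}\log n)$ with matrix access and $O\big(\sqrt{n|E|}\log n\big)$ with list access.
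\end{theorem}
\begin{proof}
Suppose that $w_0,\ldots,w_{j-1}$ are correct. If $j$ is losing, then nothing in $A_j$ is marked, and $w_j$ stays $0$. If $j$ is winning, then some candidate is marked, so $1/\sqrt{d_j}\le\sin\theta\le\theta\le\pi/2$. The first of $\theta,3\theta,9\theta,\ldots$ to reach $\pi/4$, say $q\theta$, is less than $3\pi/4$. Hence $q<3\sqrt{d_j}$ and $\sin^2(q\theta)\ge1/2$. Each round tries this $q$, so all rounds fail with probability at most $2^{-2\log_2n}=1/n^2$. Summing over the $n$ possible places of a first error bounds the error probability by $1/n$.

The values of $q$ form a geometric progression, so a round takes $O(\sqrt{d_j})$ steps. There are $O(\log n)$ rounds for each $j$, and by the Cauchy--Schwarz inequality
\[
\sum_{j=1}^n\sqrt{d_j}\le\Big(n\sum_{j=1}^nd_j\Big)^{1/2}.
\]
Finally, $\sum_jd_j$ equals $n(n+1)/2$ with matrix access and $|E|$ with list access.
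\end{proof}

Theorems~\ref{th:classical} and~\ref{th:quantum} together give the separation of \cite{kk18}: with matrix access and bounded error, solving a Subtraction game takes $\Theta(n^2)$ classical queries in the worst case, but only $O(n^{3/2}\log n)$ quantum queries.

\end{document}
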